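# Bounds for Sequential Exploration: A Short Proof, a Counterexample, and a Repair

Claude

*Autonomous unpublished manuscript*

**Abstract.** Brown and Smith (2013) bound the value of an exploration problem with dependent clusters by a chain of three inequalities, passing through a clairvoyant bandit superprocess, its Whittle integral, and a Lagrangian relaxation. We prove the Whittle integral bound in its original generality (independent clusters, finite states and actions, discounting) by a short monotonicity argument that uses no auxiliary representation of the integral. The complete chain cannot be proved, because its first inequality is false: in an example with three clusters, the optimal value exceeds all three bounds. For a fixed prior and a discount factor in $(0,1)$, we show that the first inequality holds in every model exactly when the prior is preserved by resampling all clusters simultaneously from their conditional distributions. For arbitrary priors, the chain holds if each cluster can be worked only once, and the Lagrangian bound holds if its multiplier is the same in every scenario.

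*Subject classifications:* dynamic programming; bandit superprocesses; Whittle integral; information relaxations.

## 1. Introduction

A decision maker (DM) explores several clusters of drilling targets, one action at a time, and results in one cluster carry information about the others. How much can the best policy earn? Can this amount be bounded by studying the clusters separately?

The main theorem of Brown and Smith (2013), their Corollary 5.2, answers with the chain

$$
V\;\le\;\mathbb E[\Phi_c]\;\le\;\mathbb E[\hat\Phi_c]\;\le\;\mathbb E[\hat L_c]. \tag{1}
$$

Here $V$ is the optimal value. In a random scenario, each cluster is conditioned on the outcomes of all the others, and the clusters are then treated as independent. The resulting bandit superprocess has value $\Phi_c$, Whittle integral $\hat\Phi_c$, and best Lagrangian bound $\hat L_c$. The three inequalities come from their Propositions 5.1, 4.2, and 4.4, respectively.

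We set out to simplify the proof of (1), with the following results.

- We give a shorter proof of the Whittle integral bound for independent clusters, their Proposition 4.2, at full strength. It follows a single quantity as the retirement value decreases. The second inequality in (1) is a consequence, and the third takes one more line.
- We do not prove the first inequality at full strength, because it is false as stated. We give a counterexample and characterize the priors for which the inequality holds in every model. We also prove two restricted bounds that are valid for every prior.

### 1.1. Literature Review

Three lines of work are relevant. The first is the dynamic programming proof of the index theorem by Whittle (1980), from which Brown and Smith extracted the bound for superprocesses. That proof integrates by parts to write the Whittle integral as a mixture of single-cluster value functions, and then verifies the Bellman inequalities. It is the closest predecessor of ours. We keep Whittle's verification scheme and his observation that the inactive clusters contribute a monotone factor.

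The second line of work interprets the integral. Hadfield-Menell and Russell (2015) identify it with the value of a problem with relaxed arms. Scully and Doval (2024) express it through random surrogate prices for Pandora's box with optional inspection. Chawla et al. (2024) construct surrogate costs for acyclic decision processes by water filling. Scully and Terenin (2025) recast Whittle's argument for Markov chains in terms of an expected maximum of surrogate values, which is the simplest earlier form of the argument that we know. Each of these approaches sets up a second description of the integral, and our proof omits that step.

The third line of work concerns dependence. Brown et al. (2010) develop bounds that give the DM extra information. The clairvoyant construction also changes the joint distribution, by what amounts to one step of a synchronous Gibbs sampler. It is known that such a step need not preserve the distribution (see Gonzalez et al. 2011). We have not seen the consequence for (1) noted before.

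### 1.2. Outline

Section 2 introduces an example, and §3 gives the model. The short proof is in §4, which does not depend on the example. Section 5 treats the clairvoyant bounds, and §6 concludes.

## 2. A Running Example: At Most One Wet Cluster

There are three clusters, each wet (1) or dry (0). The four outcomes

$$
(0,0,0),\quad(1,0,0),\quad(0,1,0),\quad(0,0,1)
$$

are equally likely. The discount factor is $\delta\in(0,1)$, and every period of work pays $1-\delta$. The first period of work on a cluster reveals its type. A dry cluster is then exhausted, whereas a wet cluster can be worked forever.

The DM should work for as long as possible. This earns $1$ if some cluster is wet and $1-\delta^3$ otherwise, so

$$
V=1-\delta^3/4 .
$$

Information is worthless here. Only the probability that all clusters are dry matters, and we will see that the clairvoyant construction increases it.

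## 3. The Exploration Problem

### 3.1. The General Model

We use the model of Brown and Smith. An unobserved outcome $\omega=(\omega_1,\dots,\omega_N)$ has prior $P$ on a product space $\Omega_1\times\dots\times\Omega_N$. Cluster $i$ has finitely many states $x_i$, each with a finite, possibly empty, set of actions $A_i(x_i)$. The system state $\mathbf x=(x_1,\dots,x_N)$ starts at $\mathbf x^\circ$.

In each period the DM either quits, receiving nothing further, or chooses a cluster $i$ and an action $a\in A_i(x_i)$. The action produces a bounded reward $\tilde r_i$ and a new cluster state $\tilde x_i$, both measurable functions of $(x_i,a,\omega_i)$. The other clusters do not move. We write $\tilde{\mathbf x}$ for the new system state. Rewards are discounted by $\delta\in[0,1)$.

A policy $\pi$ maps histories of states and actions to decisions, and so determines a total discounted reward $R^\pi(\omega)$. For a distribution $\nu$ on outcomes, let

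$$
v(\nu)=\sup_\pi\int R^\pi\,d\nu,\qquad V=v(P).
$$

As in the source, we assume that the required conditional distributions exist and that states are sufficient statistics for histories. Optimal values are therefore given by finite dynamic programs.

The only result we use without proof is the basic theorem on finite discounted dynamic programs: the value function is the unique solution of the Bellman equation, and some deterministic stationary policy attains it (Puterman 1994, §6.2).

### 3.2. Wet-or-Dry Models

The example extends to any outcome space. Choose measurable sets $D_i\subseteq\Omega_i$, call cluster $i$ dry when $\omega_i\in D_i$, and put $D=D_1\times\dots\times D_N$.

Each cluster has the states *untested*, *wet*, and *dry*, and starts untested. The first two states have one action, which pays $1-\delta$, and the third has none. Working on an untested cluster reveals its type, and a wet cluster stays wet. The state records everything observed, so it is sufficient under any distribution.

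No policy earns more than $1$, or more than $1-\delta^N$ when $\omega\in D$. Working for as long as possible attains both limits. Hence, for every $\nu$,

$$
v(\nu)=1-\delta^N\nu(D). \tag{2}
$$

## 4. Bandit Superprocesses

In this section the clusters are independent. The reward and transition distributions of a cluster then depend only on its own state and action.

### 4.1. Definitions and Standard Facts

Suppose that quitting pays a retirement value $m\in\mathbb R$. The value functions of the system and of cluster $i$ alone satisfy

$$
\Phi(\mathbf x,m)=\max\Big\{m,\ \max_{i,\;a\in A_i(x_i)}\mathbb E\big[\tilde r_i+\delta\Phi(\tilde{\mathbf x},m)\mid x_i,a\big]\Big\}, \tag{3}
$$

$$
\phi_i(x_i,m)=\max\Big\{m,\ \max_{a\in A_i(x_i)}\mathbb E\big[\tilde r_i+\delta\phi_i(\tilde x_i,m)\mid x_i,a\big]\Big\}. \tag{4}
$$

The Gittins index is $M_i^*(x_i)=\inf\{m:\phi_i(x_i,m)=m\}$, and we put $M^*(\mathbf x)=\max_iM_i^*(x_i)$. Primes denote right derivatives in $m$. The next lemma collects standard facts that the earlier proof also uses.

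**Lemma 4.1 (Standard Facts).**

(i) *The function $\phi_i(x_i,\cdot)$ is convex and has finitely many linear pieces, with slopes in $[0,1]$.*

(ii) *We have $M_i^*(x_i)<\infty$, and $\phi_i(x_i,m)=m$ for $m\ge M_i^*(x_i)$.*

(iii) *If $U(\mathbf x)\ge M$ and $U(\mathbf x)\ge\mathbb E[\tilde r_i+\delta U(\tilde{\mathbf x})\mid x_i,a]$ for all $\mathbf x,i,a$, then $U\ge\Phi(\cdot,M)$.*

*Proof.* (i) A stationary policy that retires at time $\tau$ has a value that is affine in $m$, with slope $\mathbb E[\delta^\tau]\in[0,1]$. The function $\phi_i(x_i,\cdot)$ is the maximum of finitely many such values.

(ii) For large $m$, the constant $m$ solves (4). Also, $\phi_i(x_i,m)-m$ is nonnegative, continuous, and nonincreasing in $m$.

(iii) Let $\varepsilon=\max_{\mathbf x}(\Phi(\mathbf x,M)-U(\mathbf x))^+$. Substituting $\Phi\le U+\varepsilon$ into the right side of (3) gives $\varepsilon\le\delta\varepsilon$. □

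### 4.2. A Short Proof of the Whittle Bound

For $B\ge M^*(\mathbf x)$, the Whittle integral is

$$
\hat\Phi(\mathbf x,M)=B-\int_M^B\prod_{j=1}^N\phi_j'(x_j,m)\,dm. \tag{5}
$$

The integrand equals one above $M^*(\mathbf x)$, so the choice of $B$ does not matter. Given $M$, we always take $B$ larger than $M$ and larger than the index of every state of every cluster.

**Proposition 4.2 (Whittle Bound).** *With independent clusters, $\Phi(\mathbf x,M)\le\hat\Phi(\mathbf x,M)$ for every state $\mathbf x$ and every real $M$.*

*Proof.* The integrand in (5) is at most one, so $\hat\Phi(\mathbf x,M)\ge M$. Fix $\mathbf x$, a cluster $i$, and an action for it. Consider the slack of this action in the two Bellman inequalities:

$$
\begin{aligned}
S(m)&=\hat\Phi(\mathbf x,m)-\mathbb E\big[\tilde r_i+\delta\hat\Phi(\tilde{\mathbf x},m)\big],\\
s(m)&=\phi_i(x_i,m)-\mathbb E\big[\tilde r_i+\delta\phi_i(\tilde x_i,m)\big].
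\end{aligned}
$$

Both are continuous and piecewise linear, and $s\ge0$ by (4). By Lemma 4.1(iii), it suffices to show that $S(M)\ge0$. Only cluster $i$ moves, so differentiating gives

$$
S'=q\,s',\qquad\text{where}\quad q(m)=\prod_{j\ne i}\phi_j'(x_j,m)
$$

is a nonnegative, nondecreasing step function.

Now lower $m$ from $B$ to $M$ and follow $S-qs$. It starts at zero, because $S(B)=s(B)$ and $q(B)=1$. It is constant between the steps of $q$, because $S'=qs'$. At a step it cannot decrease, because $q$ falls and $s\ge0$. Therefore $S(M)\ge q(M)s(M)\ge0$. □

The proof uses only the derivative of (5) and its value at $B$. It needs no mixing measure, no surrogate random variables, and no exchange of integrals. Adding up the jumps of $S-qs$ would recover the expression that Whittle obtains by integration by parts. The simplification thus lies in the steps and tools required, while the underlying reason for the bound is still his.

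The same argument gives the case of equality. The *Whittle condition* requires each state with $M_i^*(x_i)>0$ to have a dominant action, meaning one that attains the maximum in (4) for all $m\in[0,M_i^*(x_i)]$.

**Corollary 4.3 (Whittle 1980).** *Suppose that the clusters are independent and satisfy the Whittle condition, and let $M\ge0$. Then $\Phi(\cdot,M)=\hat\Phi(\cdot,M)$. Retiring is optimal when $M\ge M^*(\mathbf x)$. Otherwise, the dominant action of a cluster with the largest index is optimal.*

*Proof.* If $M\ge M^*(\mathbf x)$, then $\hat\Phi(\mathbf x,M)=M$. Otherwise, apply the preceding proof to the stated action. Above $M^*(\mathbf x)$ we have $q=1$, and on $[M,M^*(\mathbf x)]$ we have $s=0$. Hence $S-qs$ never jumps, and $S(M)=0$. It follows that $\hat\Phi(\cdot,M)$ solves (3), with the stated decisions attaining the maximum. □

### 4.3. Comparison with the Lagrangian Bound

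The Lagrangian bound is

$$
\hat L(\mathbf x,M)=M+\sum_{i=1}^N\big(\phi_i(x_i,M)-M\big).
$$

The next argument is Brown and Smith's, included for completeness.

**Proposition 4.4 (Lagrangian Comparison).** *With independent clusters and $M\ge0$, we have $\hat\Phi(\mathbf x,0)\le\hat\Phi(\mathbf x,M)\le\hat L(\mathbf x,M)$.*

*Proof.* The first inequality holds because the integrand in (5) is nonnegative. For the second, the union bound gives

$$
\hat\Phi(\mathbf x,M)-M=\int_M^B\Big(1-\prod_i\phi_i'\Big)dm\le\sum_i\int_M^B(1-\phi_i')\,dm=\hat L(\mathbf x,M)-M.\qquad\square
$$

## 5. Clairvoyant Bounds with Dependent Clusters

We return to a general prior $P$. Draw a scenario $\hat\omega$ from $P$, and let $\hat\omega_{-i}$ denote its coordinates other than $i$. The clairvoyant distribution is the product

$$
P_{\hat\omega}=\bigotimes_{i=1}^N P(d\omega_i\mid\hat\omega_{-i}).
$$

We append the argument $\hat\omega$ to the quantities of §4 when they are computed under $P_{\hat\omega}$. The random variables in (1) are

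$$
\Phi_c=v(P_{\hat\omega})=\Phi(\mathbf x^\circ,0;\hat\omega),\qquad
\hat\Phi_c=\hat\Phi(\mathbf x^\circ,0;\hat\omega),\qquad
\hat L_c=\inf_{M\ge0}\hat L(\mathbf x^\circ,M;\hat\omega).
$$

As in the source, the infimum is taken separately in each scenario. Propositions 4.2 and 4.4 give $\Phi_c\le\hat\Phi_c\le\hat L_c$ in every scenario. This proves the last two inequalities of (1) for every prior.

### 5.1. A Counterexample

Let $\bar P=\int P_{\hat\omega}\,dP(\hat\omega)$. This is the distribution obtained by drawing $\hat\omega$ and then resampling all coordinates independently, each given the old values of the others.

Consider a wet-or-dry model, and let $d_i=P(\omega_i\in D_i\mid\hat\omega_{-i})$. For $0\le m\le1$, it is optimal to work a single cluster for as long as possible and then retire, so

$$
\phi_i(x_i^\circ,m;\hat\omega)=1-\delta d_i(1-m).
$$

For $m\ge1$, immediate retirement is optimal. Thus $\hat L(\mathbf x^\circ,M;\hat\omega)$ is affine on $[0,1]$ and equals $M$ for $M\ge1$. Using (2), and (5) with $B=1$, we obtain

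$$
\Phi_c=\hat\Phi_c=1-\delta^N\prod_i d_i,\qquad
\hat L_c=\min\Big\{1,\ \sum_i(1-\delta d_i)\Big\}. \tag{6}
$$

Since $\mathbb E[\prod_i d_i]=\bar P(D)$, it follows that

$$
V-\mathbb E[\Phi_c]=V-\mathbb E[\hat\Phi_c]=\delta^N\big(\bar P(D)-P(D)\big). \tag{7}
$$

**Proposition 5.1 (Failure of the Clairvoyant Bounds).** *In the example of §2, $V>\mathbb E[\Phi_c]=\mathbb E[\hat\Phi_c]$ for every $\delta\in(0,1)$. For $\delta=0.98$, we also have $V>\mathbb E[\hat L_c]$.*

*Proof.* If the other two clusters are dry, then $d_i=1/2$. If one of them is wet, then $d_i=1$. Equation (6) gives the following values.

| Scenario | Probability | $(d_1,d_2,d_3)$, up to order | $\Phi_c=\hat\Phi_c$ | $\hat L_c$ |
|---|---|---|---|---|
| All dry | $1/4$ | $(\tfrac12,\tfrac12,\tfrac12)$ | $1-\delta^3/8$ | $1$ |
| One wet | $3/4$ | $(\tfrac12,1,1)$ | $1-\delta^3/2$ | $\min\{1,\,3-5\delta/2\}$ |

Therefore

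$$
\mathbb E[\Phi_c]=1-\tfrac{13}{32}\delta^3<1-\tfrac{8}{32}\delta^3=V .
$$

At $\delta=0.98$, we have $\mathbb E[\hat L_c]=0.6625$ and $V=0.764702$. □

This contradicts Proposition 5.1 and Corollary 5.2 of Brown and Smith as printed. The example is checked against their statements and definitions; we have not examined the proof in their online appendix. Two remarks show the extent of the failure.

(i) *It does not require zero probabilities or unlimited play.* Take two binary outcomes with standard deviations $\sigma_1,\sigma_2>0$ and correlation $\rho$. Their standardized versions satisfy $\mathbb E[z_1\mid z_2]=\rho z_2$ and $\mathbb E[z_2\mid z_1]=\rho z_1$. Hence $\bar P$ has the same marginals as $P$ but correlation $\rho^3$. If a wet cluster is exhausted after two periods, then $v(\nu)=1-\int\delta^{2+\omega_1+\omega_2}\,d\nu$. Writing $\delta^{\omega_i}=1-(1-\delta)\omega_i$ gives

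$$
V-\mathbb E[\Phi_c]=\delta^2(1-\delta)^2\sigma_1\sigma_2(\rho^3-\rho),
$$

which is positive for $0<\delta<1$ and $-1<\rho<0$.

(ii) *No universal constant factor repairs the bounds.* Take a wet-or-dry model with $N=k^2$ clusters. Give the all-dry outcome probability $1/(k+1)$, and divide the remainder equally among the outcomes with one wet cluster. When all other clusters are dry, $d_i=k/(k+1)$. As $\delta\uparrow1$, we have $V\to k/(k+1)$, while (6) gives $\lim\mathbb E[\hat L_c]\le2/(k+1)$.

### 5.2. The Priors for Which the Bound Always Holds

Equation (7) also shows exactly what must be assumed about the prior.

**Proposition 5.2 (Corrected Clairvoyant Bound).** *Fix a prior $P$ and $\delta\in(0,1)$. The following are equivalent.*

(i) *$\bar P=P$.*

(ii) *$V\le\mathbb E[\Phi_c]$, and hence all of (1), holds in every model with this prior and discount factor.*

(iii) *$V\le\mathbb E[\hat\Phi_c]$ holds in every such model.*

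*Proof.* Under (i), every policy $\pi$ satisfies

$$
\int R^\pi\,dP=\mathbb E\Big[\int R^\pi\,dP_{\hat\omega}\Big]\le\mathbb E[\Phi_c],
$$

which gives (ii). Proposition 4.2 shows that (ii) implies (iii).

Under (iii), Equation (7) gives $\bar P(D)\le P(D)$ for every measurable rectangle $D$. Each rectangle belongs to a partition of the outcome space into at most $2^N$ rectangles. Both measures have total mass one, so all these inequalities are equalities. Probability measures that agree on rectangles agree on the product $\sigma$-algebra, which gives (i). □

The first implication uses only that $P$ is the average of the scenario distributions. One can therefore also obtain a valid chain by conditioning all clusters on a common variable that makes them independent. This is an ordinary information relaxation in the sense of Brown et al. (2010).

### 5.3. Bounds for Arbitrary Priors

Two useful parts of (1) need no condition on the prior.

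**Proposition 5.3 (Single-Use Clusters and Fixed Multipliers).** *Let $P$ be any prior.*

(i) *If each cluster can be worked at most once, then (1) holds.*

(ii) *In every model, $V\le\mathbb E[\hat L(\mathbf x^\circ,M;\hat\omega)]$ for each fixed $M\ge0$.*

*Proof.* Fix a policy $\pi$.

(i) Let $T_i(\omega)$ be the period in which $\pi$ works on cluster $i$, and let $a_i(\omega)$ be its action. If this never happens, put $T_i=\infty$ and read the corresponding term below as zero. Nothing observed before $T_i$ involves $\omega_i$, so $T_i$ and $a_i$ are functions of $\omega_{-i}$.

In scenario $\hat\omega$, follow the fixed sequence of actions that $\pi$ would take on outcome $\hat\omega$. This is feasible for every outcome, because each action is applied to a cluster in its initial state. Hence

$$
\Phi_c\ge\sum_i\delta^{T_i(\hat\omega_{-i})}\int\tilde r_i\big(x_i^\circ,a_i(\hat\omega_{-i}),\omega_i\big)\,P(d\omega_i\mid\hat\omega_{-i}).
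$$

The expectation of the right side is $\int R^\pi\,dP$. Taking the supremum over $\pi$ gives $V\le\mathbb E[\Phi_c]$.

(ii) Run $\pi$ on $\omega\sim P$. Let $r_t$ be the reward in period $t$, and let $I_{it}$ indicate that cluster $i$ is worked in that period. Fix $i$ and condition on $\omega_{-i}$. The other clusters now respond deterministically to actions, so cluster $i$ has the rewards and transitions of its clairvoyant single-cluster problem.

Let $g_i(x_i)=\phi_i(x_i,M;\omega)-M\ge0$, which depends on $\omega$ only through $\omega_{-i}$. When cluster $i$ is worked, (4) gives

$$
g_i(x_i)\ge\mathbb E\big[\tilde r_i-(1-\delta)M+\delta g_i(\tilde x_i)\mid x_i,a,\omega_{-i}\big].
$$

In all other periods its state is unchanged, and $g_i(x_i)\ge\delta g_i(x_i)$. Multiplying by $\delta^t$, taking conditional expectations, and telescoping gives

$$
g_i(x_i^\circ)\ge\mathbb E\Big[\sum_{t\ge0}\delta^tI_{it}\big(r_t-(1-\delta)M\big)\,\Big|\,\omega_{-i}\Big].
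$$

Take expectations and sum over $i$. Since $\sum_iI_{it}\le1$ and $M\ge0$,

$$
\int R^\pi\,dP\le M+\sum_i\mathbb E[g_i(x_i^\circ)]=\mathbb E[\hat L(\mathbf x^\circ,M;\hat\omega)].\qquad\square
$$

## 6. Conclusions

For independent clusters, the Whittle bound follows from one observation: $S-qs$ starts at zero and cannot fall as the retirement value is lowered. For dependent clusters, the clairvoyant construction can change the joint distribution of outcomes, and the extra information need not compensate for that change.

This affects the North Sea results in Table 1 of Brown and Smith. Their Lagrangian bounds use $M=0$ in every scenario, so Proposition 5.3(ii) justifies them, including the estimated gaps of 5.4% and 5.2% with large clusters. Proposition 5.3(i) justifies their clairvoyant Whittle bounds with one target per cluster. The smaller gaps of 0.4% and 1.0% rely on the clairvoyant inequality for clusters with several targets. We have not determined whether it holds for that particular model, and those figures need a separate argument.
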